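\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\moy}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Prob}{\operatorname{Prob}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Counting speckle patterns in a nonlinear disordered wave network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spivak and Zyuzin argued that a coherent wave entering a disordered nonlinear medium has exponentially many stationary states. We carry out the count for a microscopic model of such a medium: a lossless network of Haar random unitary scatterers, without time-reversal symmetry, joined by $n$-mode waveguides with an intensity-dependent phase. We count speckle states, the exact solutions whose intensities are close to Rayleigh distributed around the diffusive profile. For every fixed strongly connected open network we prove that, as $n\to\infty$, both their typical and their mean number grow at an exponential rate $\Xi$ given by an explicit variational formula. The rate is positive exactly when the spectral radius of an explicit matrix exceeds one, and we find the field correlation between two typical states. For a large cube with weak Kerr nonlinearity, $\Xi$ reduces to the maximum of a sine-Gordon functional, which vanishes quadratically at the threshold. For the mean number we also treat a fixed large $n$ and arbitrarily large size $L$. In a uniformly illuminated three-dimensional Kerr sample its logarithm grows as $L^3$, whereas the heuristic estimate of Spivak and Zyuzin gives $L^{9/4}$.
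\end{abstract}

\section{Introduction and definition of the model}

A monochromatic wave in a disordered medium with a Kerr response is described by
\begin{equation}\label{NLS}
\left[-\Delta-E+u({\bf r})+\beta|\phi({\bf r})|^2\right]\phi({\bf r})=0\;,
\end{equation}
where $u$ is a random potential. If $\beta=0$, the incident wave determines the speckle pattern $|\phi|^2$. If $\beta\neq0$, the pattern scatters the wave that produces it, and one incident wave may be compatible with many patterns. The first question is how many.

Spivak and Zyuzin \cite{SZ00,SZ04} considered a three-dimensional diffusive sample of size $L$. They expanded the intensity in diffusion modes, obtained random equations $i^{2/3}u_i=\gamma f_i({\bf u})$ with $\gamma\propto L^{3/2}$, and estimated the number of solutions by
\begin{equation}\label{SZ}
\ln\cN\approx\tfrac23\gamma^{3/2}\propto L^{9/4}\;.
\end{equation}
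The related temporal instability of the pattern was studied diagrammatically by Skipetrov and Maynard \cite{SM00} and numerically in \cite{GW10}.

The standard tool for such counts is the Kac--Rice formula combined with random matrix theory \cite{F04,FK16,BBM22}. It gives the annealed complexity, which is the growth rate of the mean number of solutions. The quenched complexity describes a typical sample and is harder to reach. Second moment arguments give it for certain Gaussian fields on the sphere \cite{S17,K24}, while replica computations indicate that the two rates often differ \cite{LLR26}. A rigorous annealed count for neural networks, where the nonlinearity acts on each coordinate separately as it does here, was recently given in \cite{T27}.

Lacroix-A-Chez-Toine and Fyodorov \cite{LF22} brought the Kac--Rice formula to the wave problem. They computed annealed complexities of Gaussian systems with heterogeneous relaxation rates and short-range correlated Jacobians. For the correlations proposed in \cite{SZ04} they found numerically that \eqref{SZ} fails, and they left the analytical count open. Those correlations were derived only up to order of magnitude, and cannot be used literally in the limit of many equations.\footnote{In \cite{LF22}, $\moy{\partial_if_j\,\partial_kf_l}$ is proportional to $[(j/l)^{1/3}+(l/j)^{1/3}](|i-k|+|j-l|+\epsilon)^{-2/3}$. The correlation coefficient of $\sum_{i\le N}\partial_if_1$ and $\sum_{i\le N}\partial_if_2$ would then tend to $(2^{1/3}+2^{-1/3})/2>1$.}

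We therefore return to a microscopic wave model, in which flux is conserved exactly and diffusion is a consequence of the scattering. For the solutions with ordinary speckle statistics we obtain
\begin{itemize}
\item[(i)] the quenched and annealed complexities and their threshold, for a fixed sample with many modes per waveguide;
\item[(ii)] a volume law for the mean number, for arbitrarily large samples with a fixed large number of modes per waveguide.
\end{itemize}
To our knowledge, no exact complexity was previously known for a microscopic model of nonlinear wave diffusion.

\subsection{Definition of the model}

We use the multichannel version of the scattering network models \cite{Sh82,CC88}, with the nonlinear phase of the Ikeda map \cite{I79} on the links.

Let $\Lambda$ be a set of $V$ scatterers, each with $D$ incoming and $D$ outgoing directed links. A link is internal, an input, or an output. We write $e:v\to w$ for an internal link; loops and multiple links are allowed. We assume that there is at least one internal link, that the internal links make $\Lambda$ strongly connected, and that the common number $M$ of inputs and outputs is positive. Each link carries $n$ modes. Put $q=Dn$ and $N=qV$.

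The unknown is $z=(z_v)\in\C^N$, where $z_v\in\C^q$ collects the amplitudes $z_e\in\C^n$ on the links leaving $v$. Along an internal link every mode acquires a phase, so that the amplitudes at its end are
\begin{equation}
y_{e,j}=g_e(z_{e,j})\;,\qquad g_e(\zeta)=e^{if_e(|\zeta|^2)}\zeta\;.
\end{equation}
Here $f_e\in C^2[0,\infty)$ is real and $|f_e'(s)|+s|f_e''(s)|$ is bounded. The Kerr medium is $f_e(s)=\beta s$. On an input link, $y_e\in\C^n$ is an arbitrary prescribed vector with $|y_e|^2=nI_e$. The incident intensities $I_e$ do not depend on $n$ and are not all zero. Let $y_v(z)\in\C^q$ collect the amplitudes arriving at $v$. The stationary states are the zeros of $F=(F_v)$, where
\begin{equation}\label{model}
F_v(z)=z_v-U_v\,y_v(z)\;,
\end{equation}
and the $U_v$ are independent Haar distributed $q\times q$ unitary matrices. Angular brackets denote the average over $U=(U_v)$.

The diffusive profile $(I_v)$ is the solution of the discrete diffusion equation
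\begin{equation}\label{diff}
I=\iota+PI\;,\qquad P_{wv}=\frac{\#\{e:v\to w\}}{D}\;,\qquad \iota_w=\frac1D\sum_{\text{inputs $e$ at }w}I_e\;.
\end{equation}
The spectral radius $\spr P$ is less than one, and all $I_v$ are positive. Let $\cT_\epsilon$ be the open set of $z$ with the following property: for every $v$ and every link $e$ leaving $v$, the empirical law of $(|z_{e,j}|^2/I_v)_{j\le n}$ is at Wasserstein distance $W_4$ less than $\epsilon$ from the standard exponential (Rayleigh) law. We always take $\epsilon\le1/10$. A \emph{speckle state} is a solution of $F=0$ in $\cT_\epsilon$, and $\cN_\epsilon$ is their number. These are the solutions with the intensity statistics of a linear diffusive medium. Our lower bounds hold all the more for the number of all solutions.

The main example is the \emph{cubic sample} $\Lambda=\{1,\dots,L\}^d$, $L\ge2$. Every bond of $\mathbb Z^d$ that touches $\Lambda$ carries two opposite links, so $D=2d$ and $M=2dL^{d-1}$, and all the $f_e$ equal one function $f$.\\

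\noindent{\bf Remark 1.} The model contains discrete versions of \eqref{NLS}. Write $U_v=(1-iH_v)(1+iH_v)^{-1}$, so that the Hermitian matrix $H_v$ belongs to the Lorentzian ensemble. Equation $F_v=0$ says that $y_v=(1+iH_v)\phi_v$ and $z_v=(1-iH_v)\phi_v$ for some $\phi_v$. A Kerr site, $(H\phi)_j+\beta|\phi_j|^2\phi_j=0$, is then a mode of a loop with phase $-2\arctan\beta|\phi_j|^2$, where $|z_j|^2=|\phi_j|^2+\beta^2|\phi_j|^6$. A pair of sites coupled by hopping, $(H\phi)_j+\phi_k=(H\phi)_k+\phi_j=0$, gives two opposite links with $f=-\pi/2$. A site attached to a lead obeys $(H\phi)_j-i\phi_j=-iy_j$.\\

Section \ref{sec_res} states the results. In section \ref{sec_gen} we derive the annealed and then the quenched complexity of a general network. Section \ref{sec_cube} treats large cubic samples, and section \ref{sec_con} lists what remains open. Appendix \ref{AppA} proves the estimates on the random Jacobian, and appendix \ref{AppB} proves two deterministic lemmas.

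\section{Summary of the main results}\label{sec_res}

\subsection{Random matrix results}

The differential $Dg_e(\zeta)$ is a real-linear map of $\C$, and
\begin{equation}\label{shear}
\overline{g_e(\zeta)}\,Dg_e(\zeta)\chi=\bar\zeta\chi+2i\sigma_e\Re(\bar\zeta\chi)\;,\qquad \sigma_e=|\zeta|^2f_e'(|\zeta|^2)\;.
\end{equation}
Up to rotations it is a shear. The $2\times2$ matrix $W_e=Dg_e^{\top}Dg_e$ has determinant $1$ and trace $2+4\sigma_e^2$. For $e:v\to w$, let $\E$ average over a circular complex Gaussian $\zeta$ with $\E|\zeta|^2=I_v$. For $x,y\ge0$ define
\begin{equation}\label{Phi}
\Phi_e(x,y)=\tfrac12\E\ln\det(x+yW_e)=\tfrac12\E\ln\left[(x+y)^2+4xy\,\sigma_e^2\right]\;.
\end{equation}
The quantity that governs the count is
\begin{equation}\label{Xi}
\Xi=\max_{\lambda\in[0,1]^\Lambda}\ \inf_{u\in(0,\infty)^\Lambda}\cA(\lambda,u)\;,
\end{equation}
\[
\cA(\lambda,u)=\sum_{e:v\to w}\Phi_e\Big(1-\lambda_v,\ \lambda_w\frac{u_v}{u_w}\Big)+\sum_v\sum_{\text{outputs at }v}\ln(1-\lambda_v)\;.
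\]

Let $B=Dy(z)$, and let $J=1-UB$ be the Jacobian of $F$, a real $2N\times2N$ matrix. Write $s_{\min}$ for its least singular value and
\[
\cD_\eta=\det(J^{\top}J+\eta^2)^{1/2}\;.
\]
If $x\in\C^N$ satisfies $|x_v|=|y_v(z)|$ for all $v$, let $\moy{\cdot}_{z,x}$ be the average conditioned on $Uy(z)=x$. We work in either of two settings.
\begin{itemize}
\item[(F)] The network, the $f_e$ and the $I_e$ are fixed, and constants may depend on them.
\item[(C)] The network is a cubic sample with $I_e\le I_{\max}$. Constants may depend on $d$, $f$ and $I_{\max}$, but not on $L$.
\end{itemize}

\noindent{\bf Proposition.} {\it For every $\delta>0$ there are $\epsilon_0,\eta_0>0$ and $n_0$, and in setting (C) also $L_0$, such that the following holds for $n\ge n_0$, $L\ge L_0$ and $z\in\cT_{\epsilon_0}$. Suppose that $|x-z|\le n^{-2}$ in setting (F), or $x=z$ in setting (C). Then
\begin{align}
\moy{\cD_{\eta_0}^{\,p}}_{z,x}&\le e^{p(n\Xi+\delta N)}\;,&& p=1,2\;,\label{det_up}\\
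\moy{\cD_\eta^{-1}}_{z,x}&\le\eta^{-1/2}e^{-n\Xi+\delta N}\;,&& 0<\eta\le1\;.\label{det_inv}
\end{align}
With conditional probability at least $1-e^{-\delta N/2}$,
\begin{equation}\label{det_low}
s_{\min}\ge e^{-10\delta N}\quad\text{and}\quad|\det J|\ge e^{n\Xi-7\delta N}\;.
\end{equation}}

For a single scatterer, \eqref{Xi} has the form of the logarithmic potential of the single ring law \cite{HL00,GKZ11}. Those results do not apply directly here, because $B$ is only real-linear and $U$ is block diagonal and conditioned.

\subsection{Complexities}

Introduce the matrix
\begin{equation}
K_{wv}=\frac1D\sum_{e:v\to w}\left(1+2\,\E\sigma_e^2\right)\;.
\end{equation}
It transports the intensity of a small perturbation, which is amplified by the shears and lost through the outputs.\\

\noindent{\bf Theorem 1} (typical and mean number). {\it Consider setting (F). For every $\delta>0$ and all sufficiently small $\epsilon>0$,
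\begin{equation}
\lim_{n\to\infty}\Prob\left(\Big|\frac1n\ln(1+\cN_\epsilon)-\Xi\Big|\le\delta\right)=1\;,\qquad
\limsup_{n\to\infty}\Big|\frac1n\ln\moy{\cN_\epsilon}-\Xi\Big|\le\delta\;.
\end{equation}
Moreover $\Xi=0$ if $\spr K\le1$, and $\Xi>0$ if $\spr K>1$.}\\

Above the threshold the states are macroscopically different from one another. For $c\in\C^\Lambda$ with $|c_v|\le I_v$ put
\begin{equation}\label{G}
G_w(c)=\frac1D\sum_{e:v\to w}\E\,\overline{g_e(\zeta)}\,g_e(\zeta')\;,
\end{equation}
where $\zeta,\zeta'$ are jointly circular Gaussian with variances $I_v$ and $\E\bar\zeta\zeta'=c_v$.\\

\noindent{\bf Theorem 2} (correlation of two states). {\it Consider setting (F) with $\spr K>1$. The equation $c=\iota+G(c)$ has exactly one solution other than $I$, and it satisfies $0<c_v<I_v$. For every $\delta'>0$ and all sufficiently small $\epsilon$, the fraction of pairs of speckle states $z,z'$ with
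\[
\max_v\left|q^{-1}z_v^\dagger z'_v-c_v\right|\le\delta'
\]
tends to one in probability as $n\to\infty$.}\\

The next result is uniform in the size of the sample. Put
\begin{equation}
\Xi_e=\Phi_e(\tfrac12,\tfrac12)=\tfrac12\E\ln(1+\sigma_e^2)\;.
\end{equation}

\noindent{\bf Theorem 3} (volume law for the mean). {\it Consider setting (C). For every $\delta>0$ and all sufficiently small $\epsilon$ there are $n_0,L_0$ such that
\begin{equation}
\Big|\frac1n\ln\moy{\cN_\epsilon}-\sum_{e\ \rm internal}\Xi_e\Big|\le\delta L^d\qquad\text{for all }n\ge n_0,\ L\ge L_0\;.
\end{equation}}

For a Kerr medium with the same intensity $I$ on all inputs, the profile is uniform, as it is in \cite{SZ04}. Then
\begin{equation}\label{volume}
\lim_{L\to\infty}L^{-d}\sum_e\Xi_e=d\int_0^\infty e^{-s}\ln(1+\beta^2I^2s^2)\,ds\;,
\end{equation}
which behaves as $2d\beta^2I^2$ for small $\beta I$. So for any $\beta I\ne0$ and any sufficiently large fixed $n$, the quantity $\ln\moy{\cN_\epsilon}$ is of order $L^3$ in three dimensions. The estimate \eqref{SZ} therefore does not describe the mean number in this model.

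Finally we describe the transition in a large sample, with the limit $n\to\infty$ taken first.\\

\noindent{\bf Theorem 4} (diffusion limit). {\it Consider cubic samples with $f(s)=\hat\beta s/L$ and uniformly bounded incident intensities. Suppose that $I_{\lceil L{\bf r}\rceil}\to{\cal I}({\bf r})$ almost everywhere in $(0,1)^d$, where ${\cal I}$ is not almost everywhere zero. Then
\begin{equation}\label{SG}
\lim_{L\to\infty}\frac{\Xi}{L^{d-2}}=\Sigma(\hat\beta):=\max_{\theta\in H_0^1((0,1)^d)}\int\left[2d\,\hat\beta^2{\cal I}^2\sin^22\theta-|\nabla\theta|^2\right]d{\bf r}\;.
\end{equation}
Let $8d\hat\beta_t^2$, with $\hat\beta_t>0$, be the lowest Dirichlet eigenvalue $\mu$ of $-\Delta\theta=\mu\,{\cal I}^2\theta$. Then $\Sigma=0$ for $|\hat\beta|\le\hat\beta_t$. Just above $\hat\beta_t$, $\Sigma$ lies between two positive multiples of $(|\hat\beta|-\hat\beta_t)^2$.}\\

\noindent{\bf Remark 2.} For a uniformly illuminated Kerr cube, $K=(1+4\beta^2I^2)P$. The threshold of Theorem 1 is therefore
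\[
(1+4\beta^2I^2)\cos\frac{\pi}{L+1}=1\;,
\]
that is $|\beta|IL\to\pi/\sqrt8$. This scaling with $L$ is that of the short-range speckle term in the instability criterion of \cite{SM00}. The criterion $\gamma\sim1$ of \cite{SZ04} comes instead from long-range intensity fluctuations, which one expects to be suppressed when $n\to\infty$ at fixed $L$.

\section{Derivation of the complexities for a generic network}\label{sec_gen}

Throughout, $C$ denotes constants that may change from line to line. On $\cT_{1/10}$ we have $n^{-1}\sum_j|z_{e,j}|^8\le C$ on each link. Also $|Dg_e(\zeta)|\le C(1+|\zeta|^2)$ and $|D^2g_e(\zeta)|\le C(1+|\zeta|^3)$. Hence, within distance one of $\cT_{1/10}$ and for large $n$,
\begin{equation}\label{apriori}
\|B\|\le Cn^{1/4}\;,\qquad\|B\|_{\rm HS}^2\le CN\;,\qquad\|D^2F\|\le n\;.
\end{equation}

Order the scatterers, and choose a link $e(v)$ leaving each $v$, so that $e(v)$ is an output or ends at an earlier scatterer. For $z\in\cT_{1/10}$ put $(P_z)_{wv}=\sum_{e:v\to w}|z_e|^2/|z_v|^2$. The matrix-tree theorem writes $\det(1-P_z)$ as a sum of positive terms over the forests directed towards the outputs. Keeping one term gives
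\begin{equation}\label{tree}
\det(1-P_z)\ge\prod_v\frac{|z_{e(v)}|^2}{|z_v|^2}\ge(2D)^{-V}\;.
\end{equation}

We use the following consequence of the logarithmic Sobolev inequality on the unitary group \cite{MM13}. If $X$ is a function of independent Haar unitary matrices of sizes at least $m$, and is $\ell$-Lipschitz for the Hilbert--Schmidt metric, then for real $p$
\begin{equation}\label{conc}
\moy{e^{p(X-\moy X)}}\le e^{Cp^2\ell^2/m}\;,
\end{equation}
with an absolute constant $C$.

\subsection{Annealed complexity}\label{sec_ann}

The vector $F(z)$ has no density, since $|U_vy_v|=|y_v|$. Nevertheless zero is a regular value of $(z,U)\mapsto F$ over $\cT_\epsilon$. Indeed, varying $U_v$ produces every direction of $F_v$ except the radial one. Rescaling the vectors $z_{e(v)}$ changes the numbers $|z_v|^2-|y_v|^2$ through an invertible triangular matrix, which supplies the radial directions.

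By Sard's theorem all speckle states are almost surely nondegenerate. The coarea formula lets us integrate $\delta(F)|\det J|$ over $z$ and $U$ in either order. For measurable $\chi(z,U)\ge0$ this gives the Kac--Rice formula
\begin{equation}\label{KR}
\Big\langle\sum_{z\in\cT_\epsilon:\,F(z)=0}\chi\Big\rangle=\int_{\cT_\epsilon}\moy{\chi\,|\det J|}_{z,z}\,d\mu(z)\;,
\end{equation}
\[
d\mu=\prod_v\frac{(q-1)!}{\pi^q|z_v|^{2q-2}}\,\delta\left(|z_v|^2-|y_v(z)|^2\right)dz\;.
\]
We claim that, in both settings and for $n\ge n_0(\epsilon)$,
\begin{equation}\label{mass}
n^{-CV}\le\mu(\cT_\epsilon)\le(2D)^V\;.
\end{equation}
For the upper bound, fix the directions $z_v/|z_v|$. The constraints are then affine in the variables $|z_v|^2$, with matrix $1-P_z$, and \eqref{tree} applies.

For the lower bound, use the variables $p_e=|z_e|^2$ and the directions $z_e/|z_e|$. These directions are independent and uniform under $\mu$, and the $p_e$ have the weight
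\[
\prod_v\frac{(q-1)!}{|z_v|^{2q-2}}\prod_e\frac{p_e^{n-1}}{(n-1)!}
\]
times the delta functions. Restrict to the box $|p_e-nI_v|\le I_v$, for $e$ leaving $v$. By Stirling's formula the weight there is at least $\prod_vn^{-C}I_v^{1-D}$. By \eqref{diff} the centre of the box satisfies the constraints, and the constraint at $v$ is at most $2DI_v$ in modulus on the box. For a uniform point of the box, the vector of constraints has an even log-concave density, which is largest at the origin. The delta functions therefore integrate to at least $\prod_v(2I_v)^D/(4DI_v)$. Finally, by the law of large numbers, with probability at least $1/2$ the direction of a link satisfies the condition defining $\cT_\epsilon$ throughout the box. This proves \eqref{mass}.

Inserting \eqref{det_up}, \eqref{det_low} and \eqref{mass} into \eqref{KR} gives, for $\epsilon\le\epsilon_0$ and large $n$,
\begin{equation}\label{annealed}
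\left|\ln\moy{\cN_\epsilon}-n\Xi\right|\le8\delta N\;.
\end{equation}
This holds in setting (F), and in setting (C) uniformly in $L\ge L_0$. It proves the statement about the mean in Theorem 1. By Markov's inequality it also proves the upper bound in probability. The criterion for $\Xi>0$ is Lemma B1. It remains to prove the lower bound in probability when $\spr K>1$.

\subsection{Quenched complexity}\label{sec_que}

For the rest of this section we are in setting (F) with $\spr K>1$. Consider
\begin{equation}
Z=\int_{\cT_\epsilon}(\pi\kappa^2)^{-N}e^{-|F(z)|^2/\kappa^2}\,dz\;,\qquad\kappa=e^{-\alpha n}\;,
\end{equation}
with a small $\alpha>0$. A well-conditioned solution contributes about $1/|\det J|$ to $Z$, and the Proposition controls this contribution. On the other hand the moments of $Z$ contain no determinants, so their limits can be computed exactly. We use them to show that $Z$ is rarely small. In spirit this follows the martingale approach to the Sherrington--Kirkpatrick model in \cite{CN95}.

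For $t\in[0,1]$, let $\cF_t$ be generated by the rows of the $U_v$ that correspond to the first $\lfloor tn\rfloor$ modes of every outgoing link. A \emph{branching family} $U^1,\dots,U^k$ is obtained by revealing the rows along a finite tree. At a branching time $t<1$, the matrices of each branch are multiplied on the left by independent Haar unitaries acting on the modes not yet revealed. The branches are thus conditionally independent given their common rows. Let $t_{ab}$ be the time at which $U^a$ and $U^b$ separate, with $t_{ab}=1$ if they coincide.

By Lemma B2, the equation
\begin{equation}\label{ct}
c=\iota+tG(c)\;,\qquad|c_v|\le I_v\;,
\end{equation}
has a unique solution $c(t)$, apart from $c=I$ at $t=1$. It is real and nondecreasing in $t$, with $0\le c(t)<I$. Moreover
\[
{\cal C}(t)=1/\det\left(1-t\,DG(c(t))\right)
\]
is positive and smooth on $[0,1]$. The determinant is that of a real-linear map of $\C^\Lambda$.

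For ${\bf z}=(z^1,\dots,z^k)$ let $\hat Q({\bf z})$ be the family of Gram matrices $\hat Q_v^{ab}=q^{-1}y_v(z^a)^\dagger y_v(z^b)$. Let $Q_*$ have diagonal entries $I_v$ and off-diagonal entries $c_v(t_{ab})$. Each $Q_{*,v}$ is positive definite. Indeed, it is $I_v-c_v(1)$ times the identity plus a nonnegative combination of blocks of ones.\\

\noindent{\bf Lemma 1.} {\it Fix the branching times and a neighbourhood $O$ of $Q_*$. There is $\alpha_1>0$ such that for all $0<\alpha\le\alpha_1$ and $0<\epsilon\le1/10$,
\begin{equation}\label{moments}
\lim_{n\to\infty}\Big\langle\prod_{a=1}^kZ(U^a)\Big\rangle=\det(1-P)^{-k}\prod_{a<b}{\cal C}(t_{ab})\;.
\end{equation}
For large $n$, the points ${\bf z}$ with $\hat Q({\bf z})\notin O$ contribute at most $e^{-\alpha_1n}$ to this moment.}\\

\noindent{\it Proof. Step 1: reduction to a finite-dimensional equation.} Let $Q=(Q_v)$ be a family of nonnegative Hermitian $k\times k$ matrices. Put $A_v=Q_v^{1/2}$, with columns $A_v^a$. Let $X_v^a$ consist of the first $k$ columns of $\sqrt q\,U_v^a$, and let $\xi^a$ be independent standard complex Gaussian vectors. Define ${\bf z}(Q)$ by
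\begin{equation}
z_v^a(Q)=X_v^aA_v^a+\kappa\,\xi_v^a\;,
\end{equation}
and let $p_Q$ be its density. The law of $(U_v^a)_a$ is invariant under a common right multiplication. Hence the moment in \eqref{moments} equals $\int_{\cT_\epsilon^k}p_{\hat Q({\bf z})}({\bf z})\,d{\bf z}$.

For ${\bf z}\in\cT_\epsilon^k$ and bounded $Q,Q'$, comparing the Gaussian exponents gives
\[
|\ln p_Q({\bf z})-\ln p_{Q'}({\bf z})|\le Cn\kappa^{-2}|A-A'|\le Cn\kappa^{-2}|Q-Q'|^{1/2}\;.
\]
Put $h=\kappa^5$. At the cost of a factor $1+o(1)$ we may replace $p_{\hat Q}$ by the average of $p_Q$ over $\{Q\ge0:|Q-\hat Q|\le h\}$. Let ${\rm vol}(\hat Q)$ be the volume of this set. It is at least a fixed fraction of the volume of the full ball, and it equals that volume near $Q_*$. The moment is then $1+o(1)$ times the mean of
\begin{equation}
\Theta=\int_{Q\ge0}\frac{{\bf 1}\big\{{\bf z}(Q)\in\cT_\epsilon^k\,,\ |\hat Q({\bf z}(Q))-Q|\le h\big\}}{{\rm vol}(\hat Q({\bf z}(Q)))}\,dQ\;.
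\end{equation}
Call $Q$ \emph{admissible} if the indicator equals one. Admissible $Q$ are bounded, so $\Theta\le Ch^{-k^2V}$ always.

On each link consider the empirical law of the $n$ rows of $(X^a,\xi^a)_{a\le k}$. Write Haar isometries as normalised Gaussian matrices and apply the law of large numbers. This shows that the empirical law converges in probability, in $W_8$, to the following mixture. Draw $\tau$ uniformly in $[0,1]$. All rows are standard complex Gaussian, those of $X^a$ and $X^b$ coincide if $\tau\le t_{ab}$, and there is no other dependence.

Let ${\cal G}_\varrho$ be the event that the $W_2$ distance to this limit is at most $\varrho$ on every link. That distance is $C$-Lipschitz in the unitary matrices and $n^{-1/2}$-Lipschitz in $\xi$. By \eqref{conc} and Gaussian concentration,
\begin{equation}\label{good}
\Prob({\cal G}_\varrho^c)\le e^{-\alpha_0n}\quad\text{for large }n\;,\qquad\alpha_0=\alpha_0(\varrho)>0\;.
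\end{equation}
Since $|g_e(\zeta)|=|\zeta|$, convergence in $W_2$ suffices to pass to the limit in $\hat Q$. Thus, on ${\cal G}_\varrho$ and as $\varrho,\kappa\to0$, the map $Q\mapsto\hat Q({\bf z}(Q))$ converges locally uniformly to a deterministic map $\Gamma$. Its diagonal entries are $\Gamma^{aa}=\iota+PQ^{aa}$. When all diagonal entries of $Q$ equal $I$, its off-diagonal entries are $\Gamma^{ab}=\iota+t_{ab}G(Q^{ab})$, because $\E g_e=0$. By Lemma B2, a fixed point of $\Gamma$ either equals $Q_*$ or has $Q^{ab}=I$ for some pair $a\ne b$ with $t_{ab}=1$.\\

\noindent{\it Step 2: exclusion of nearly coinciding replicas.} We claim that on ${\cal G}_\varrho$ every admissible $Q$ lies in any prescribed neighbourhood of $Q_*$, provided $\varrho$, $\kappa$ and $1/n$ are small enough. It suffices to prove this for $\epsilon=1/10$.

If the claim fails, there is a sequence with $\varrho,\kappa,1/n\to0$ along which admissible matrices converge to a fixed point of the second kind. For the corresponding pair, $X^a=X^b$ and
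\[
\Delta^2:=\kappa^2+\sum_v|A_v^b-A_v^a|^2\to0\;.
\]
Pass to a subsequence along which $(A_v^b-A_v^a)/\Delta$ and $\kappa/\Delta$ converge. On the links leaving $v$, the empirical law of $(z^a,(z^b-z^a)/\Delta)$ then converges in $W_2$ to that of a jointly circular Gaussian pair $(\zeta,\chi)$. It has $\E|\zeta|^2=I_v$ and
\[
m_v:=\E\bar\zeta\chi=\lim\frac{Q_v^{ab}-Q_v^{aa}}{\Delta}\;,\qquad
u_v:=\E|\chi|^2=\lim\frac{|A_v^b-A_v^a|^2+2\kappa^2}{\Delta^2}\;.
\]
In particular $u\ne0$.

Since $h=o(\Delta^2)$, admissibility gives $m_w=\lim(\hat Q_w^{ab}-\hat Q_w^{aa})/\Delta$. The last expression is an empirical mean of terms bounded by
\begin{equation}\label{UI}
C\,(1+|z_j^a|+|z_j^b|)^3\,|z_j^b-z_j^a|/\Delta\;.
\end{equation}
By H\"older's inequality and the eighth moment bound, these terms are bounded in $L^{8/7}$. We may therefore pass to the limit, and \eqref{shear} gives
\[
m_w=\frac1D\sum_{e:v\to w}\Big(m_v+2i\,\frac{\E\,\sigma_e|\zeta|^2}{I_v}\,\Re m_v\Big)\;.
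\]
As $\spr P<1$, first $\Re m=0$ and then $\Im m=0$. Thus $\chi$ is independent of $\zeta$.

Admissibility also gives $q^{-1}|y_w(z^b)-y_w(z^a)|^2=|A_w^b-A_w^a|^2+O(h)$. Divide by $\Delta^2$ and use Fatou's lemma:
\[
u_w\ge\frac1D\sum_{e:v\to w}\E|Dg_e(\zeta)\chi|^2=(Ku)_w\;.
\]
Pairing with the positive left Perron vector of $K$ contradicts $\spr K>1$. The claim follows.\\

\noindent{\it Step 3: the contribution of $Q_*$.} The matrix $1-D\Gamma(Q_*)$ is block triangular. It has a block $1-P$ for each $a$, and a block $1-t_{ab}DG(c(t_{ab}))$ for each pair $a<b$. It is invertible, and its inverse determinant is the right side of \eqref{moments}.

Near $Q_*$ use the coordinates $A$, and put $\Psi(A)=\hat Q({\bf z}(A^2))-A^2$. Consider the set of $A$ for which ${\bf z}(A^2)$ obeys the eighth moment bounds valid on $\cT_{1/10}$. This set contains all admissible points. It is convex, because ${\bf z}(A^2)$ is affine in $A$. On it, the terms of $D\Psi$ obey \eqref{UI} with the last factor replaced by the norm of a row of $X$. So on ${\cal G}_\varrho$, for small $\varrho$ and $\kappa$, $D\Psi$ is uniformly close there to the derivative of $\Gamma(A^2)-A^2$.

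It follows that $\Psi$ is injective, with Jacobian bounded below, on the intersection of this convex set with a small ball around $Q_*^{1/2}$. Together with Step 2, this gives $\Theta\le C$ on ${\cal G}_\varrho$. Here $\varrho$ is fixed and independent of $\alpha$ and $\epsilon$. We also take it so small that admissible points have $\hat Q\in O$ on ${\cal G}_\varrho$.

With probability tending to one, the $W_8$ convergence places ${\bf z}(Q)$ in $\cT_\epsilon^k$ for all $Q$ in a fixed neighbourhood of $Q_*$, and $\Psi$ converges in $C^1$ there. Step 2 and a change of variables give $\Theta\to1/\det(1-D\Gamma(Q_*))$ in probability. Finally, by \eqref{good}, the complement of ${\cal G}_\varrho$ contributes at most $Ce^{(5k^2V\alpha-\alpha_0)n}$ to the mean of $\Theta$. Both assertions follow with $\alpha_1=\alpha_0/(5k^2V+2)$. \hfill$\square$\\

\noindent{\it The integral $Z$ is rarely small.} Put $Z_t=\moy{Z\,|\,\cF_t}$. Fix an integer $T$, let $s<t$ be consecutive points of $\{0,1/T,\dots,1\}$, and put $\rho={\cal C}(t)/{\cal C}(s)$. For $0\le j\le4$ let
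\[
Y_j=\moy{Z_t^jZ_s^{4-j}\,|\,\cF_s}\;.
\]
The mean $\moy{Y_jY_l}$ is a moment of the form \eqref{moments} with $k=8$. In it, one group of $j$ replicas and another of $l$ replicas stay together until time $t$, and all other pairs separate at time $s$. For $\alpha$ small enough, depending on $T$, Lemma 1 gives
\[
\moy{Y_jY_l}\to\det(1-P)^{-8}\,{\cal C}(s)^{28}\,\rho^{\binom j2+\binom l2}\;.
\]
Hence $Y_j-\rho^{\binom j2}Z_s^4\to0$ in $L^2$. Expanding the fourth power, we find
\[
\moy{(Z_t-Z_s)^4\,|\,\cF_s}-(\rho^6-4\rho^3+6\rho-3)\,Z_s^4\to0\quad\text{in }L^2\;.
\]
The polynomial has a double zero at $\rho=1$, so it is at most $C/T^2$. Markov's inequality gives, for every fixed $z_0>0$,
\[
\limsup_{n\to\infty}\Prob\left(Z_s\ge z_0,\ Z_t<Z_s/2\right)\le C/T^2\;.
\]
Since $Z_0\to1/\det(1-P)\ge1$, summing over the $T$ steps yields
\begin{equation}\label{Zlow}
\liminf_{n\to\infty}\Prob\left(Z\ge2^{-T-1}\right)\ge1-C/T\;.
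\end{equation}

\noindent{\it From $Z$ to exact solutions.} Put $\eta=e^{-10\delta N}$ and $\kappa=\eta^4$, with $\delta$ so small that \eqref{Zlow} applies. Take $\epsilon\le\epsilon_0(\delta)$, and define $Z$ with $\cT_{\epsilon/2}$. By \eqref{apriori} and the inverse function theorem, the following holds for large $n$ and $z\in\cT_{1/10}$.
\begin{itemize}
\item[($*$)] If $s_{\min}\ge\eta$ at $z$, then $F$ is injective on the ball of radius $3\eta^2$ around $z$, and $|\det J|$ stays within a factor $2$ of its value at $z$. The image of the ball of radius $\eta^2$ contains the ball of radius $\eta^3/2$ around $F(z)$.
\end{itemize}

Call $z$ good if $|F(z)|\le n^2\kappa$ and \eqref{det_low} holds at $z$. The points with $|F|>n^2\kappa$ contribute at most $e^{Cn^2-n^4}$ to $Z$. For the other points, condition on $x=Uy(z)$, which determines $F(z)=z-x$. By the Proposition, those that are not good contribute $o(1)\moy Z$ on average.

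By ($*$), each good point lies within $\eta^2$ of a zero of $F$, and this zero belongs to $\cT_\epsilon$. By the change of variables $z\mapsto F(z)$, the ball of radius $\eta^2$ around such a zero contributes at most $2e^{-n\Xi+7\delta N}$ to $Z$. With \eqref{Zlow} we conclude that
\begin{equation}
\liminf_{n\to\infty}\Prob\left(\cN_\epsilon\ge e^{n\Xi-8\delta N}\right)\ge1-C/T\;.
\end{equation}
The event increases with $\epsilon$ and $\delta$, so the bound holds for all positive $\epsilon$ and $\delta$. Letting $T\to\infty$ completes the proof of Theorem 1.

\subsection{Correlation between states}

We now prove Theorem 2, with $c=c(1)$. Use Lemma 1 with $k=2$ and $t_{12}=1$, and let $O$ be defined by $\max_v|Q_v^{12}-c_v|<\delta'/2$. Keep $\eta=e^{-10\delta N}$ and $\kappa=\eta^4$, with $40\delta DV\le\alpha_1$. Take $2\epsilon\le\epsilon_0(\delta)$, and define $Z$ with $\cT_{2\epsilon}$.

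Call a speckle state regular if $s_{\min}\ge\eta$ and $|\det J|\le e^{n\Xi+5\delta N}$. When $s_{\min}<\eta$ we have $|\det J|\le(\eta/\eta_0)\cD_{\eta_0}$. So \eqref{KR}, \eqref{mass} and \eqref{det_up} bound the mean number of irregular states by $Ce^{n\Xi-3\delta N}$. As $\cN_\epsilon\ge e^{n\Xi-\delta N}$ with probability tending to one, these states form a vanishing fraction.

By ($*$), the balls of radius $\eta^2$ around regular states are disjoint, and each contributes at least $\frac14e^{-n\Xi-5\delta N}$ to $Z$. For two solutions, unitarity gives $q^{-1}z_v^\dagger z_v'=\hat Q_v^{12}$. If a pair violates the bound of Theorem 2, then $\hat Q\notin O$ on the product of its two balls. By Lemma 1, the mean number of such regular pairs is at most $16\,e^{2n\Xi+10\delta N-\alpha_1n}$. This is exponentially smaller than $e^{2n\Xi-2\delta N}$, and Theorem 2 follows.

\section{Analysis of the complexity for a large cubic sample}\label{sec_cube}

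\subsection{The volume law}

By Lemma B1(c), a cubic sample satisfies
\begin{equation}\label{sandwich}
\sum_e\Xi_e-2dL^{d-1}\ln2\le\Xi\le\sum_e\Xi_e\;.
\end{equation}
Together with \eqref{annealed} in setting (C), this proves Theorem 3. By Theorem 1, the same volume law holds for the typical number when $n\to\infty$ first.\\

\noindent{\bf Remark 3.} One has $\Xi_e=\E\ln\frac12(\|Dg_e\|+\|Dg_e\|^{-1})$. This is the expression in the Herman--Avila--Bochi formula \cite{AB02} for the mean growth rate of a product of rotated $SL(2,\mathbb R)$ matrices.

\subsection{The diffusion limit and the threshold behaviour}

We prove Theorem 4. For $\lambda\in(0,1)^\Lambda$ write
\[
\lambda_v=\sin^2\theta_v\;,\qquad u_v=e^{\chi_v}\sin\theta_v\cos\theta_v\;,\qquad0<\theta_v<\pi/2\;,
\]
and put $\theta=0$ outside $\Lambda$. By \eqref{Phi}, the term of $\cA$ belonging to $e:v\to w$ is
\[
\ln\frac{\cos\theta_v}{\cos\theta_w}+\Phi_e\left(\cos\theta_v\cos\theta_w,\ e^{\chi_v-\chi_w}\sin\theta_v\sin\theta_w\right)\;.
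\]
The logarithms cancel between opposite links. At $\chi=0$ we obtain
\begin{equation}\label{discreteSG}
\cA=\frac12\sum_e\E\ln\left[\cos^2(\theta_v-\theta_w)+\sigma_e^2\sin2\theta_v\sin2\theta_w\right]\;.
\end{equation}
Here the sum includes inputs and outputs, and $v,w$ are the ends of $e$.

For the lower bound, replace the intensity on both links of each internal bond by the smaller of $I_v$ and $I_w$. This decreases $\cA$. The result is even and convex in $\chi$, so its minimum is at $\chi=0$. Thus $\Xi$ is at least \eqref{discreteSG} evaluated with the smaller intensities. By continuity this also holds when some $\theta_v$ vanish. Now sample a smooth compactly supported $\theta$ with values in $[0,\pi/4]$ on the lattice, and expand the logarithm using $\E\sigma_e^2=2\hat\beta^2I_v^2/L^2$. After division by $L^{d-2}$ the sum converges to the integral in \eqref{SG}. Replacing $\theta$ by $\min(|\theta|,\pi/4)$ does not decrease that integral, so such test functions suffice.

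For the upper bound we may assume $\Xi>0$. Take the maximiser $\lambda\in(0,1)^\Lambda$ of Lemma B1(b) and $\chi=0$. From $\ln(1+s)\le s$,
\[
\Xi\le\sum_{\text{bonds }vw}\Big[\frac{\hat\beta^2}{L^2}(I_v^2+I_w^2)\sin2\theta_v\sin2\theta_w-\sin^2(\theta_v-\theta_w)\Big]\;,
\]
where the first term is absent on boundary bonds. Since $\Xi\ge0$ and $|\theta_v-\theta_w|\le\pi/2$, we get $\sum(\theta_v-\theta_w)^2\le CL^{d-2}$. Along a subsequence, the rescaled functions therefore converge in $L^2$ to some $\theta\in H^1_0$, and their difference quotients converge weakly in $L^2$. Because $|\sin s-s|\le s^2$, the quantities $L\sin(\theta_v-\theta_w)$ have the same weak limits. Weak lower semicontinuity of the norm now gives the upper bound in \eqref{SG}.

Finally, on $[0,\pi/4]$ one has $4\theta^2-\frac{16}{3}\theta^4\le\sin^22\theta\le4\theta^2-\theta^4/C$. By the upper inequality, the functional is at most
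\[
\int{\cal I}^2\left[8d(\hat\beta^2-\hat\beta_t^2)\theta^2-2d\hat\beta^2\theta^4/C\right]d{\bf r}\;.
\]
This is nonpositive below the threshold, and at most $C(\hat\beta^2-\hat\beta_t^2)^2$ above it. Testing with a small multiple of the lowest eigenfunction gives a lower bound of the same order. Theorem 4 is proved.\\

\noindent{\bf Example.} For a uniformly illuminated wire ($d=1$, constant ${\cal I}$), the Euler--Lagrange equation is that of a pendulum. In terms of the complete elliptic integrals ${\bf K}$ and ${\bf E}$, one finds above the threshold
\[
\Sigma=(2-k^2){\bf K}(k)^2-2{\bf E}(k){\bf K}(k)\;,\qquad{\bf K}(k)=\sqrt2\,|\hat\beta|\,{\cal I}\;.
\]

\section{Conclusion}\label{sec_con}

For a fixed nonlinear network of unitary scatterers with many modes per link, the typical and the mean number of speckle states share the growth rate \eqref{Xi}. This rate becomes positive when the amplification of small perturbations outweighs their diffusive escape. In a large weakly nonlinear Kerr cube the transition is described by the functional \eqref{SG}. At fixed Kerr nonlinearity and uniform illumination the complexity is proportional to the volume. For the mean number this remains true with a fixed large number of modes.

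Several questions are not settled here. We have not treated \eqref{NLS} with a white noise potential, nor scatterers with time-reversal symmetry. The typical number at fixed $n$ and $L\to\infty$ remains open. Below the threshold we prove that the complexity vanishes, but not that the speckle state is unique. Our upper bounds say nothing about solutions with other intensity statistics, and we have not studied the dynamical stability of the states.

\appendix

\section{Derivation of the estimates on the Jacobian determinant}\label{AppA}

Both \eqref{det_up} and \eqref{det_inv} come from the Gaussian integral
\begin{equation}\label{boson}
\cD_\eta^{-1}=\int_{\C^N}e^{-\eta^2|\zeta|^2}\prod_v\pi^{-q}e^{-|\zeta_v-U_v(B\zeta)_v|^2}\,d\zeta\;.
\end{equation}
Let $\Phi_e^z$ and $\cA_z$ be defined as $\Phi_e$ and $\cA$, with $\E$ replaced by the empirical mean over the modes of $z_e$. The shear $sf_e'(s)$ is Lipschitz in $s$. Also $\ln(1+a\sigma^2)$ is Lipschitz in $\sigma$, uniformly for $a\in[0,1]$. Hence for $z\in\cT_\epsilon$, uniformly in $\lambda\in[0,1)^\Lambda$ and $u$,
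\begin{equation}\label{Az}
|\cA_z-\cA|\le C\epsilon V\;.
\end{equation}

\subsection{Upper bound on the determinant}

We use concentration of the regularised logarithm, as in \cite{BBM22}. The conditional law of $U_v$ is that of $R_vU_v$, where $U_v$ is Haar and $R_v$ is a unitary, depending only on $U_vy_v$, that moves $U_vy_v$ to $x_v$. We can take $R_v-1$ of complex rank at most two. By interlacing and \eqref{apriori}, the conditioning changes $\ln\cD_{\eta_0}$ by at most $CV\ln(n/\eta_0)$.

Without conditioning, $\ln\cD_{\eta_0}$ is Lipschitz in $U$ with constant $\|B\|_{\rm HS}/\eta_0$. Applying \eqref{conc} with exponents $p$ and $-1$ gives
\[
\moy{\cD_{\eta_0}^{\,p}}\le e^{CV/\eta_0^2}\moy{\cD_{\eta_0}^{-1}}^{-p}\;.
\]
For \eqref{det_up} it is thus enough to show that $\moy{\cD_{\eta_0}^{-1}}\ge e^{-n\Xi-\delta N/2}$ for unconditioned $U$.

We compare the integrand of \eqref{boson} with the Gaussian probability density
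\[
\nu(\zeta)=e^{n\cA_z(\lambda,u)}\prod_v(\pi u_v)^{-q}\exp\Big(-\frac{(1-\lambda_v)|\zeta_v|^2+\lambda_v|(B\zeta)_v|^2}{u_v}\Big)\;.
\]
In setting (F) choose the parameters as follows.
\begin{itemize}
\item If $\spr K>1$, take the saddle point of Lemma B1(b), with $u$ multiplied by a large constant. Put $u'=u$.
\item If $\spr K=1$, take $\lambda=0$ and a large positive $u$ with $Ku=u$. Put $u'=u$.
\item If $\spr K<1$, take $\lambda=0$ and $u=(1-K)^{-1}{\bf 1}$. Put $u'=Ku=u-{\bf 1}$.
\end{itemize}
In each case $\cA(\lambda,u)=\Xi$.

Under $\nu$ the modes are independent, and $|\zeta_e|^2/n$ and $|(B\zeta)_e|^2/n$ have variances $O(1/n)$. In the first case, for $e:v\to w$, their means tend as $\epsilon\to0$ to $u_v(1-j_e)/(1-\lambda_v)$ and $u_wj_e/\lambda_w$, with $j_e$ defined in \eqref{flow}. The first formula also holds on outputs, where $j_e=0$. In the other two cases the limits are $u_v$ and $u_v(1+2\E\sigma_e^2)$.

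We use \eqref{balance} in the first case. In all cases, there is a set of $\nu$-measure at least $2^{-DV}$ on which
\[
|\zeta_v|^2=q(u_v+o(1))\;,\qquad|(B\zeta)_v|^2=q(u_v'+o(1))\;,\qquad\nu=e^{n\Xi+o(N)}\prod_v(\pi eu_v)^{-q}\;.
\]
The errors refer to $\epsilon\to0$ and $n\to\infty$.

On this set, the mean of the factor at $v$ in \eqref{boson} is at least $(\pi e)^{-q}\Prob(|\zeta_v-U_v(B\zeta)_v|^2\le q)$. This probability is the measure of a spherical cap in $\mathbb R^{2q}$. It equals $(\sin^2\vartheta)^qe^{o(q)}$, where
\[
\cos\vartheta=\frac{u_v+u_v'-1}{2\sqrt{u_vu_v'}}\;.
\]
We have $u_v\sin^2\vartheta=1$ if $u_v'=u_v-1$, and $u_v\sin^2\vartheta=1-1/(4u_v)$ if $u'_v=u_v$. Choose first the scale of $u$ large, in the first two cases, and then $\eta_0$ and $\epsilon_0$ small. For large $n$ the averaged integrand is then at least $e^{-n\Xi-\delta N/3}\nu$ on our set, as required.

In setting (C) take $\lambda=1/2$ and a large constant $u$, so that $|\cA(\lambda,u)-\Xi|\le M\ln2$ by Lemma B1(c). Since $\Tr W_e(1+W_e)^{-1}=1$, both means equal $u$ exactly on every internal link. The argument therefore applies unchanged at scatterers without inputs or outputs. Each of the at most $M$ other scatterers costs at most a factor $e^{Cqu}$. As $M/V=2d/L$, these losses are negligible for $L\ge L_0$.

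\subsection{Upper bound on the inverse determinant}

For \eqref{det_inv} the conditioning must be treated exactly, because the power of $\eta$ has to be less than one. Fix $\lambda\in(0,1)^\Lambda$ as follows. In setting (F), take the saddle point if $\Xi>0$, and a small constant if $\Xi=0$. In setting (C), take $\lambda=1/2$. By Lemma B1, \eqref{Az} and $\Phi_e^z(x,y)\ge\ln(x+y)$, for small $\epsilon_0$, large $L_0$ and all $u$,
\begin{equation}\label{coercive}
\cA_z(\lambda,u)\ge\Xi-\frac{\delta DV}{2}\;,\qquad
\cA_z(\lambda,u)\ge\sum_{e:v\to w}\ln\Big(1+\frac{u_v}{u_w}\Big)-CV\;.
\end{equation}

\noindent{\it The factor at one scatterer.} Put
\[
\ell_v=\frac{x_v^\dagger\zeta_v-y_v^\dagger(B\zeta)_v}{|x_v|}\;,\qquad r_v=\dist(\zeta_v,\C x_v)\;,\qquad r_v'=\dist((B\zeta)_v,\C y_v)\;,
\]
and $R_v=\max(r_v,r_v')$. Conditionally, $U_v$ is a Haar isometry from $y_v^\perp$ to $x_v^\perp$. The mean of the factor at $v$ in \eqref{boson} is therefore $\pi^{-q}e^{-|\ell_v|^2}$ times a spherical average. This is the average of $e^{-|a-a'|^2}$ over $a\in\C^{q-1}$ with $|a|=R_v$, where $|a'|=\min(r_v,r'_v)$. We claim that it is at most
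\begin{equation}\label{kernel}
n^C\,(q-2)!\,(1+R_v^2)^{2-q}\,\psi_v\;,\qquad\psi_v=\frac{e^{-(r_v-r_v')^2/q}}{\sqrt{1+R_v^2}}\;.
\end{equation}
If $R_v^2\le q/4$, this follows from $|a-a'|\ge|r_v-r_v'|$ and Stirling's formula. Otherwise, use that inequality on a fraction $1/q$ of the exponent. The remaining Gaussian has surface integral at most $n^C\pi^{q-1}$, since every line parallel to a coordinate axis meets the sphere at most twice. Dividing by the area $2\pi^{q-1}R_v^{2q-3}/(q-2)!$ gives \eqref{kernel}.

Let $S_v=(1-\lambda_v)r_v^2+\lambda_vr_v'^2$, so that $S_v\le R_v^2$. Fix a scatterer $o$. By \eqref{apriori}, $e^{-\eta^2|\zeta|^2}\le n^C\eta^{-1/2}(1+S_o)^{-1/4}$. Now represent each power of $1+S_v$ by Euler's integral
\[
\Gamma(p)(1+S)^{-p}=\int_0^\infty u^{-p}e^{-(1+S)/u}\,\frac{du}{u}\;.
\]
This gives
\begin{equation}\label{mixture}
\moy{\cD_\eta^{-1}}_{z,x}\le n^{CV}\eta^{-1/2}\int u_o^{-1/4}e^{-1/u_o}\,{\cal J}(u)\prod_v\frac{u_v^2}{(\pi u_v)^q}\,\frac{du_v}{u_v}\;,
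\end{equation}
\[
{\cal J}(u)=\int\prod_ve^{-S_v/u_v-|\ell_v|^2}\psi_v\,d\zeta\;.
\]

\noindent{\it The integral ${\cal J}(u)$.} Write $B_e$ for the block of $B$ on an internal link; on an output, omit every condition or term involving $B_e$. For each $v$ choose a unit vector $\omega_v$ on the link $e=e(v)$, with $\omega_v\perp x_e$ and $B_e(\C\omega_v)\perp y_e$ in the Hermitian sense. For each link $e$ leaving $v$, choose a real six-dimensional subspace $\cS_e\subset\C^n$ that contains $\C x_e$ and $B_e^{-1}(\C y_e)$, and also $\C\omega_v$ if $e=e(v)$. We get a real orthogonal decomposition
\[
\C^q=\C\omega_v\oplus\C x_v\oplus{\cal R}_v\oplus\bigoplus_{e\text{ leaving }v}\cS_e^\perp\;,\qquad\dim_{\mathbb R}{\cal R}_v=6D-4\;.
\]
For $e$ leaving $v$, and ending at $w$ if it is internal, put
\[
{\cal Q}_e=\frac{1-\lambda_v}{u_v}\dist(\zeta_e,\cS_e)^2+\frac{\lambda_w}{u_w}\dist(B_e\zeta_e,B_e\cS_e)^2\;.
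\]
This depends only on the component of $\zeta_e$ in $\cS_e^\perp$, and $\sum_vS_v/u_v\ge\sum_e{\cal Q}_e$. Also $r_v$ dominates the norm of the component $\zeta_v^{\cal R}$ in ${\cal R}_v$. Hence
\[
\sum_v\frac{S_v}{u_v}\ge\Big(1-\frac1n\Big)\sum_e{\cal Q}_e+\sum_v\frac{1-\lambda_v}{nu_v}|\zeta_v^{\cal R}|^2\;.
\]
Insert this bound into ${\cal J}$ and integrate in four stages.
\begin{enumerate}
\item Integrate over the lines $\C\omega_v$, in the order of the scatterers. Only the factors $\psi$ depend on these variables. The variable at $v$ affects only $r_v$ and the value of $r'$ at an earlier scatterer, whose factor has already been removed. Each integral is at most $\pi\int\psi_v\,d(r_v^2)\le C\sqrt q$.

\item Integrate over the lines $\C x_v$, on which only the $\ell_v$ now depend. Let first $x=z$ and $\zeta_v=a_vz_v/|z_v|^2$. By \eqref{shear}, $|z_w|\ell_w$ equals $((1-P_z)a)_w$ plus $i$ times a real linear function of $\Re a$. The Jacobian is thus $\det(1-P_z)^2\ge(2D)^{-2V}$. In setting (F) with $|x-z|\le n^{-2}$, the entries of this bounded matrix of fixed size change by $o(1)$. The integral is at most $C^V$.

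\item The integral over ${\cal R}_v$ is at most $(Cnu_v)^{3D-2}$.

\item On $\cS_e^\perp$, the form $u_v{\cal Q}_e$ is the restriction of $1-\lambda_v+\lambda_w(u_v/u_w)B_e^{\top}B_e$ minus a form of rank at most six. The eigenvalues of both lie between $1-\lambda_v$ and $n(1+u_v/u_w)$. By interlacing, the integral over $\cS_e^\perp$ is at most
\[
n^C\,\pi^nu_v^{n-3}\,(1+u_v/u_w)^6\,e^{-n\Phi_e^z(1-\lambda_v,\,\lambda_wu_v/u_w)}\;.
\]
On an output the bound is $n^C\pi^nu_v^{n-3}(1-\lambda_v)^{-n}$.
\end{enumerate}
The powers of $u_v$ cancel in \eqref{mixture}, since $2-q+(3D-2)+D(n-3)=0$. Apply the second bound of \eqref{coercive} to $7\cA_z$, and the first to $(n-7)\cA_z$. As $\Xi\le CV$, we obtain
\[
\moy{\cD_\eta^{-1}}_{z,x}\le n^{CV}\eta^{-1/2}e^{-n\Xi+\delta N/2}\int u_o^{-1/4}e^{-1/u_o}\prod_{e:v\to w}\Big(1+\frac{u_v}{u_w}\Big)^{-1}\prod_v\frac{du_v}{u_v}\;.
\]
The integral is finite, because strong connectivity bounds the product over links by $\min u/\max u$. For a cube it is at most $C^V$, as one sees by integrating along a spanning tree. This proves \eqref{det_inv}.

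\subsection{The least singular value}

Put $\eta=e^{-10\delta N}$. By \eqref{det_up}, \eqref{det_inv} and Markov's inequality, outside an event of conditional probability $(1+2\sqrt N)e^{-\delta N}$ we have
\[
\cD_{\eta_0}\le e^{n\Xi+2\delta N}\;,\qquad\cD_{\eta/N}\ge2e^{n\Xi-7\delta N}\;.
\]
If $s_{\min}<\eta$, then $\cD_{\eta/N}\le(2\eta/\eta_0)\cD_{\eta_0}$, which contradicts these bounds for large $n$. Thus $s_{\min}\ge\eta$. It follows that $\cD_{\eta/N}\le(1+N^{-2})^N|\det J|\le2|\det J|$. This proves \eqref{det_low}.

\section{Some properties of the variational problem and of the correlation equation}\label{AppB}

\subsection{The saddle point}

For $e:v\to w$ define
\begin{equation}\label{flow}
j_e=\tfrac12\E\Tr\left[yW_e(x+yW_e)^{-1}\right]\;,\qquad x=1-\lambda_v\;,\quad y=\lambda_wu_v/u_w\;,
\end{equation}
and put $j_e=0$ on inputs and outputs. Then $y\partial_y\Phi_e=j_e$ and $x\partial_x\Phi_e=1-j_e$.\\

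\noindent{\bf Lemma B1.} {\it
(a) If $\spr K\le1$, then $\Xi=0$.

\noindent(b) If $\spr K>1$, then $\Xi>0$, and $\cA$ has a saddle point with $\lambda\in(0,1)^\Lambda$. At this point
\begin{equation}\label{balance}
\sum_{e\text{ leaving }v}j_e=\sum_{e\text{ entering }v}j_e=D\lambda_v\;.
\end{equation}
(c) For a cubic sample, $\sum_e\Xi_e-M\ln2=\cA(\frac12,{\bf 1})=\min_u\cA(\frac12,u)\le\Xi\le\sum_e\Xi_e$.}\\

\noindent{\it Proof.} The function $\cA$ is concave in $\lambda$ and convex in $\ln u$. We have $\cA(0,u)=0$, so $\Xi\ge0$. Also
\begin{equation}\label{grad}
\partial_{\lambda_w}\cA(0,u)=D\left[(Ku)_w/u_w-1\right]\;.
\end{equation}
Taking for $u$ the Perron vector of $K$ proves (a).

For (b), apply Sion's minimax theorem \cite{Si58} to $e^{\cA}$. This function is continuous, quasi-concave on the compact cube of $\lambda$, and quasi-convex in $\ln u$, so the maximum and the infimum in \eqref{Xi} can be exchanged. The function $\cA$ is invariant under scaling of $u$. By strong connectivity, $\cA(\frac12,u)\ge\ln(\max u/\min u)-C$. So the infimum of $\max_\lambda\cA$ is attained, and a saddle point $(\lambda,u)$ exists. If its value were zero, \eqref{grad} would give $Ku\le u$, contradicting $\spr K>1$. Thus $\Xi>0$.

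Stationarity in $u$ gives the first equality in \eqref{balance}. If $\lambda_v=0$, then $j_e=0$ on the links entering $v$, and hence on those leaving $v$. So $\lambda$ vanishes at all successors of $v$, and thus everywhere, contradicting $\Xi>0$. If $\lambda_v=1$, then $v$ has no output, since $\cA$ is finite, and $j_e=1$ on all $D$ links leaving $v$. The same then holds on the links entering $v$. So $\lambda=1$ at all predecessors of $v$, and thus everywhere, contradicting $M>0$.

Hence $\lambda$ is interior. Let $j$ be the common value of the two sums in \eqref{balance}. Stationarity in $\lambda_v$ reads $(D-j)/(1-\lambda_v)=j/\lambda_v$, so $j=D\lambda_v$.

For (c), \eqref{Phi} gives $\Phi_e(\frac12,\frac y2)\ge\Xi_e+\frac12\ln y$, with equality at $y=1$. The logarithms cancel between opposite links, which proves the two equalities. Next, $4xy\le(x+y)^2$ gives $\Phi_e(x,y)\le\Xi_e+x+y-1$. Summing, we get $\cA(\lambda,{\bf 1})\le\sum_e\Xi_e$ for every $\lambda$. \hfill$\square$

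\subsection{The correlation equation}

\noindent{\bf Lemma B2.} {\it Let $\spr K>1$ and $0\le t\le1$. Apart from $c=I$ at $t=1$, equation \eqref{ct} has a unique solution $c(t)$. It is real, smooth and nondecreasing in $t$, with $0\le c_v(t)<I_v$, and it is positive for $t>0$. Moreover $\spr\,tDG(c(t))<1$.}\\

\noindent{\it Proof.} Since $g_e(e^{i\varphi}\zeta)=e^{i\varphi}g_e(\zeta)$, the expansion of $g_e$ in complex Hermite polynomials contains only the bidegrees $(l+1,l)$. Let $I_v\pi_{e,l}$ be the squared norm of that component. Mehler's formula gives
\[
G_w(c)=\frac1D\sum_{e:v\to w}c_v\sum_{l\ge0}\pi_{e,l}\,|c_v/I_v|^{2l}\;.
\]
Computing the Gaussian norms of $g_e$ and of its gradient gives
\[
\sum_l\pi_{e,l}=1\;,\qquad\sum_l(2l+1)\pi_{e,l}=\tfrac12\E\Tr W_e=1+2\E\sigma_e^2\;.
\]
For real $c$, equation \eqref{ct} thus has the form of the extinction equation of a multitype branching process. We follow the classical argument \cite{H63}. The case $t=0$ is immediate, so let $t>0$ and $H=\iota+tG$.

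On the real box $0\le c\le I$ the map $H$ is increasing. We have $\iota+G(I)=I$, and the Jacobian $G'$ in the real directions satisfies $G'(I)=K$. If $u$ is a small multiple of the Perron vector of $K$, then $H(I-u)\le I-u$. The iterates of $H$ started from zero therefore increase to a solution $c=c(t)\le I-u$. It is nondecreasing in $t$, and positive by strong connectivity.

Put $c^\vartheta=c+\vartheta(I-c)$ for $0\le\vartheta\le1$. Each component of $H(c^\vartheta)-c^\vartheta$ is convex in $\vartheta$, vanishes at $0$, and is nonpositive at $1$. At least one component is strictly convex, because $K\ne P$. Hence $tG'(c)(I-c)\le I-c$, with strict inequality in one component. As $G'(c)$ is irreducible, $\spr\,tG'(c)<1$. At real $c$ the map $DG(c)$ preserves the real and the imaginary directions. Its imaginary block has $\pi_{e,l}$ in place of $(2l+1)\pi_{e,l}$, so it is dominated by $G'(c)$. Thus $\spr\,tDG(c)<1$.

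Now let $c'$ be any complex solution. Componentwise, $|c'|\le H(|c'|)$. Let $\vartheta\in[0,1]$ be minimal with $|c'|\le c^\vartheta$. If $\vartheta=0$, then $|c-c'|\le tG'(c)|c-c'|$, so $c'=c$. If $\vartheta>0$, then $|c_w'|=c^\vartheta_w$ for some $w$, and
\[
c_w^\vartheta\le H(|c'|)_w\le H(c^\vartheta)_w\le c_w^\vartheta\;.
\]
This forces $|c'_v|=c_v^\vartheta$ at all predecessors $v$ of $w$, and hence everywhere. So $c^\vartheta$ is a solution. By strict convexity $\vartheta=1$, and then $t=1$. For $|c'|=I$ the equation reads $c'=\iota+Pc'$, whence $c'=I$.

Uniqueness and the bound $c(t)\le I-u$ make $c(t)$ continuous. The implicit function theorem then makes it smooth. \hfill$\square$

\end{document}
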